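# Doubly Exponential Sample Complexity of Deterministic Multi-Item Profit Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many samples a seller needs to learn a nearly optimal deterministic, dominant-strategy truthful mechanism when the mechanism is not confined to a parametric class. There are $n$ independent buyers. Each receives at most one of $K$ known bundles and has arbitrarily correlated values in $[0,1]$ for them. Marginal production costs are at most 1. We show that $(K/\epsilon)^{2^{O(n\log n)}}$ samples suffice for expected additive error $\epsilon$, which is polynomial for every fixed $n$. Our main result is that the exponent must be $2^{\Omega(n)}$. In particular, $O(\log K)$ buyers can force $\exp(K^{\Omega(1)})$ samples at accuracy $\epsilon=1/K$. This holds even if the only unknown distribution is that of one unit-demand buyer, and even if the learned mechanism need only be $\epsilon$-truthful or may be a lottery over deterministic mechanisms. In contrast, $\tilde O(n^2K/\epsilon^2)$ samples suffice to match the same benchmark with a mechanism that is truthful in expectation. The lower bound comes from a recursive algebraic commitment scheme that any nearly optimal deterministic mechanism is forced to carry out.

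## 1 Introduction

A seller who knows her buyers only through past data must decide how rich a mechanism to fit. Balcan, Sandholm, and Vitercik [2017] study this decision through hierarchies of deterministic mechanism classes, ranging from item prices to affine maximizer auctions. They allow general production costs, bound the complexity of each class, and weigh estimation loss against the profit a class gives up.

These hierarchies stop short of the class that the seller would most like to optimize over, which is the class of *all* deterministic truthful mechanisms. In such a mechanism, a buyer's prices may be any function of the other bids. The class therefore has infinite pseudo-dimension, and uniform convergence says nothing about it. If buyers are correlated it cannot be learned, since one bid can index an arbitrarily long secret table of another buyer's values. If they are independent, there is reason for hope. Pricing for a single buyer takes $\tilde O(K/\epsilon^2)$ samples, and selling a single item takes a number of samples polynomial in $n$. One might expect a bound polynomial in both parameters. We show instead that

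> *for independent buyers and bounded marginal costs, the optimal deterministic mechanism is learnable, but the worst-case sample complexity is a polynomial in $K/\epsilon$ whose degree is exponential in the number of buyers.*

Table 1 lists the results. Every row uses the same benchmark, the profit of the best deterministic truthful mechanism.

| Reference theorem | Learned mechanism | Number of samples |
|---|---|---|
| Theorem 4.2 | Deterministic and $\epsilon$-truthful, or a lottery over such mechanisms | at least $(K/\epsilon)^{2^{\Omega(n)}}$, for $\epsilon=1/K$ and infinitely many $K$ |
| Theorem 5.1 | Deterministic and truthful | at most $(K/\epsilon)^{2^{O(n\log n)}}$ |
| Theorem 5.2 | Truthful in expectation | at most $O\big(n^2K\epsilon^{-2}\log(nK/\epsilon)\big)$ |

*Table 1: Sample complexity for independent buyers, values in $[0,1]$, and marginal costs at most 1. Unit-demand buyers have $K=m$, the number of items. General valuations have $K=2^m-1$.*

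The hard market has one unit of each item in stock, and a second unit costs 1 to produce. All buyers but one are unit-demand. The benchmark mechanism never sells a second unit, so the lower bound also holds under a hard supply limit. The upper bounds need bounded costs, and they are not computationally efficient.

The last row shows where the difficulty lies. It is not the number of prices, the supply constraint, or the exactness of the incentive constraints. It is the requirement that each buyer's menu be *determined* by the other bids. Requiring only that the menu's *distribution* be determined by them removes the doubly exponential growth.

**Key challenges.** A buyer's menu contains only $K$ prices, so it is unclear how doubly exponentially many facts about his distribution could matter. We view a mechanism as a game in which each player sees every type except his own. In our game, $2k$ players force one more player's menus, viewed as a function of their types, to commit to a string of $w^{2^k}$ bits. Each pair of players squares the length of the string, while the soundness of the commitment drops by only a constant factor. A second challenge is that a seller has no verifier who can enforce the rules of a game. We replace the verifier with one extra buyer, whose menu must spell out a satisfying assignment if no profit is to be lost.

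## 2 Related literature

For a single item and independent buyers, nearly optimal deterministic auctions can be learned from polynomially many samples [Cole and Roughgarden, 2014; Devanur et al., 2016; Guo et al., 2019]. For multiple items, most guarantees concern restricted classes [Morgenstern and Roughgarden, 2016; Balcan et al., 2016, 2017; Cai and Daskalakis, 2017]. Gonczarowski and Weinberg [2018] compete with the optimal mechanism when item values are independent, returning an approximately truthful mechanism. Brustle et al. [2020] allow structured dependence between items. We place no assumption on the dependence among one buyer's values.

The closest lower bound is due to Dughmi et al. [2014]. They show that competing with the best *lottery* menu for one unit-demand buyer takes exponentially many samples. There the difficulty comes from a randomized benchmark and is present with one buyer. Here the benchmark is deterministic, each buyer alone is easy, and randomization is the remedy. Dobzinski and Dughmi [2009] separate truthfulness in expectation from universal truthfulness in communication complexity. Theorems 4.2 and 5.2 separate them in sample complexity.

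Our games use the number-on-the-forehead model of Chandra et al. [1983]. Aggarwal et al. [2005] connected truthful auctions to hat-guessing games of this kind. When each player instead sees only his *own* question and the questions are independent, a game's value can be estimated from few samples [Alon et al., 2003; Barak et al., 2011; Aaronson et al., 2014]. Bernasconi et al. [2026] recently made the sample size polynomial in the number of players. Corollary 4.5 shows that no such theorem holds on the forehead.

The commitment scheme borrows three ideas: fixing variables at random, from the sum-check protocol [Lund et al., 1992]; self-correction along lines [Beaver and Feigenbaum, 1990]; and recursive composition [Arora and Safra, 1998]. Encoding a bit by a low and a high price is familiar from hardness proofs for pricing [Guruswami et al., 2005]. Lemma 5.3 uses the hyperplane counting of Balcan et al. [2017], and Theorem 5.2 applies the stability method of Bousquet and Elisseeff [2002].

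## 3 Preliminaries, notation, and the mechanism classes

A *market* has $n$ buyers. Buyer $i$ has a known list $\mathcal B_i$ of at most $K$ nonempty bundles, and receives one of them or nothing. His valuation is a vector $v_i\in[0,1]^{\mathcal B_i}$, with $v_i(\emptyset)=0$. He is *unit-demand* if his bundles are single items.

An allocation $Q=(q_1,\dots,q_n)$ costs the seller $c(Q)\ge0$, and the empty allocation costs nothing. We assume *bounded marginal costs*: changing one buyer's bundle changes $c$ by at most 1. Valuations are drawn from an unknown product distribution $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$. We write $\mathrm{profit}_{\mathcal D}(A)$ for the expected payments minus the expected cost of a mechanism $A$.

### 3.1 Mechanism classes

All mechanisms charge nonnegative payments and never charge a truthful buyer more than his value for what he receives.

**Deterministic mechanisms.** A deterministic mechanism is *$\eta$-truthful* if no buyer can gain more than $\eta$ by misreporting, whatever the others bid. It is *truthful* if $\eta=0$.

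A *menu* for buyer $i$ is a price vector $p\in[0,2]^{\mathcal B_i}$, with $p(\emptyset)=0$. A price of 2 means that the bundle is not offered. Let $\mathrm{dem}(v_i,p)$ be the set of $q\in\mathcal B_i\cup\{\emptyset\}$ maximizing $v_i(q)-p(q)$. By the taxation principle, a deterministic mechanism is truthful exactly when each buyer $i$ faces a menu that depends only on $v_{-i}$ and buys an element of his demand set. Ties may be broken using all bids. Let $\mathrm{OPT}(\mathcal D)$ be the supremum of expected profit over these mechanisms.

**Randomized mechanisms.** A randomized mechanism is *truthful in expectation* if truthful bidding maximizes each buyer's expected utility, whatever the others bid.

A *learner* receives $N$ independent draws from $\mathcal D$, may toss coins, and returns a mechanism $A$. It has *error* $\epsilon$ if $\mathbb E[\mathrm{profit}_{\mathcal D}(A)]\ge \mathrm{OPT}(\mathcal D)-\epsilon$ for every product distribution $\mathcal D$. Since the learner may toss coins, a lower bound for deterministic outputs also covers lotteries over deterministic mechanisms.

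### 3.2 Games and learning theory background

**Definition 3.1 (Forehead game).** Each player $i$ has a finite type space $X_i$ and a finite label set $\Sigma_i$. Types are drawn independently, and there is a payoff function $F(x,a)$. A *strategy* consists of maps $f_i:X_{-i}\to\Sigma_i$, and we write $f(x)=(f_i(x_{-i}))_i$. The *value* of the game is $\mathrm{val}=\max_f\mathbb E[F(x,f(x))]$.

When $F$ is 0/1-valued, we say that a *verifier* accepts or rejects. Such a game has *size* $s$ if the following hold. Types and labels are nonempty bit strings. There is a CNF formula with at most $s$ variables and $s$ clauses whose variables include all type and label bits. The verifier accepts $(x,a)$ exactly when $(x,a)$ extends to a satisfying assignment. A verifier computed by a Boolean circuit gives a game whose size is linear in the circuit size.

We use three standard facts.

- **(F1)** Any $t$ affine functions on $\mathbb R^K$ have at most $(2t+1)^K$ sign patterns, counting zero as a sign [Buck, 1943].
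- **(F2)** Suppose a family of sets has growth function $\Pi$, and $N\ge8/\beta$. With probability at least $1-2\Pi(2N)2^{-\beta N/2}$, a sample of size $N$ meets every set in the family whose probability exceeds $\beta$ [Blumer et al., 1989].
- **(F3)** For $M$ functions with values in $[0,1]$, the expected maximum of the sample mean minus the true mean is at most $\sqrt{\ln M/(2N)}$. This follows from Hoeffding's lemma.

## 4 Sample complexity lower bounds

The following example shows how profit maximization can force a menu to store a bit.

**Example 4.1.** There are two items and one unit-demand buyer. With probability $1/2$ he values both items at $1/2$. Otherwise he values one uniformly random item at 1 and the other at 0. The prices $(1/2,1)$ and $(1,1/2)$ each earn $5/8$. If both prices are at most $1/2$, or both exceed $1/2$, the revenue is at most $1/2$. A nearly optimal seller must therefore make exactly one item cheap. Her choice can depend on other buyers' bids, but not on this buyer's bid.

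We now state the main theorem.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for all integers $n\ge4$ and $w\ge2$. Let $k=\lfloor n/2\rfloor-1$, $K=(w2^n)^C$, and $\epsilon=1/K$. There is a market with $n$ buyers, at most $K$ items, lists of at most $K$ bundles, and costs in $\{0,1\}$, in which every learner with error $\epsilon$ that returns deterministic $\epsilon$-truthful mechanisms uses more than*
$$\tfrac12\,w^{2^k}$$
*samples. This holds even if the learner knows all distributions except that of one unit-demand buyer.*

For $w\ge2^n$ we have $K/\epsilon\le w^{4C}$, so the bound is at least $\frac12(K/\epsilon)^{2^k/(4C)}$. For $w=2$ we have $n=\Theta(\log K)$, and the bound is $\exp(K^{\Omega(1)})$.

*Proof.* We may assume $n=2k+2$, since for odd $n$ we can add a buyer whose values are all zero. Take the game of Lemma 4.3 below, which has size $s\le(w2^k)^{O(1)}$. Let
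$$\sigma=6^{-k}/4,\qquad \nu=\sigma/(192s^2),$$
and build the market of Lemma 4.4.

Draw $\theta:Z\to\{0,1\}$ uniformly at random. Give the committer the type $(z,\theta(z))$, with $z$ uniform in $Z$. Let $\mathcal D_\theta$ be the resulting valuation distribution. Only the committer's distribution depends on $\theta$. By the first parts of the two lemmas,
$$\mathrm{OPT}(\mathcal D_\theta)\ge R-4s\nu^2 .$$

Suppose the learner uses at most $|Z|/2$ samples. Let $f$ be the strategy that Lemma 4.4 extracts from its output. The samples reveal $\theta$ on at most half of $Z$. At any other point $z$, the bit $\theta(z)$ is uniform and independent of $f$. By the second part of Lemma 4.3, the expected rejection probability at such a point is at least $6^{-k}/2$. The overall expected rejection probability is therefore at least $\sigma$.

By the second part of Lemma 4.4, the learner's shortfall, averaged over $\theta$, is at least
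$$\frac{\nu\sigma}{24s}-4s\nu^2-n\epsilon=\frac{\sigma^2}{9216\,s^3}-n\epsilon .$$
For $C$ large enough this exceeds $\epsilon$, and the market has at most $6s\le K$ items and lists of at most $4s\le K$ bundles. $\square$

### 4.1 The commitment game

**Lemma 4.3.** *For all $k\ge1$ and $w\ge2$ there is a game of size $(w2^k)^{O(1)}$ with one committer and $2k$ provers. The provers' type distributions are fixed. The committer's types include a set $Z\times\{0,1\}$ with $|Z|=w^{2^k}$. Let $\mathrm{rej}_f(z,b)$ be the probability that $f$ is rejected when the committer has type $(z,b)$. Then:*

1. *For every $\theta:Z\to\{0,1\}$, some strategy $f$ has $\mathrm{rej}_f(z,\theta(z))=0$ for all $z\in Z$.*
2. *For every strategy $f$ and every $z\in Z$, we have $\mathrm{rej}_f(z,0)+\mathrm{rej}_f(z,1)\ge6^{-k}$.*

*Proof.* Let $D=w2^k$, and let $\mathbb F$ be a field of characteristic 2 with $2D+1\le|\mathbb F|\le4D+2$.

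**The protocols.** For $0\le j\le k$ we define a protocol $\Pi_j$ with $2j$ provers. A *table* is a function $G$ from the provers' type profiles $x$ to $\mathbb F^w$. The protocol is run on a table and a point of $\mathbb F^{2^j}$. Each prover's label may depend on the table, the point, and the other provers' types. The verifier sees the point, the types $x$, the labels, and the single entry $G(x)$. It outputs an element of $\mathbb F$ or the rejection symbol $\bot$.

In $\Pi_0$ there are no provers, so the table is one vector. The verifier reads it as a polynomial of degree less than $w$ and outputs its value at the point.

In $\Pi_{j+1}$, write the point as $(y,z)$ with $y,z\in\mathbb F^{2^j}$. We add two provers to those of $\Pi_j$.

- The *table prover* has a uniform type $(r,u,t_1)\in\mathbb F^{2^j}\times\mathbb F^{2^j}\times\mathbb F^*$. His label is a vector $g\in\mathbb F^w$.
- The *line prover* has a uniform type $t_2\in\mathbb F^*$. His label is a univariate polynomial $\ell$ of degree at most $D$.

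Let $t=t_1t_2$. Once the two new types are fixed, both $G$ and $g$ are functions of the old provers' types, so both are tables for $\Pi_j$. The old provers take part in three runs of $\Pi_j$, using the same types and separate labels:

| Run | Table | Point | Output |
|---|---|---|---|
| 1 | $G$ | $y$ | $O_1$ |
| 2 | $g$ | $r$ | $O_2$ |
| 3 | $g$ | $z+tu$ | $O_3$ |

The verifier outputs $\ell(0)$ if no run outputs $\bot$, $O_1=O_2$, and $O_3=\ell(t)$. Otherwise it outputs $\bot$.

**Completeness.** Let $P$ be a polynomial in $2^j$ variables, of degree less than $w$ in each. Define a table $T_j(P)$ recursively. The table $T_0(P)$ is the coefficient vector of $P$. The table $T_{j+1}(P)$, restricted to given types of the two new provers, is $T_j(P(\cdot,r))$.

We claim that on the table $T_j(P)$, the provers can make the output equal the value of $P$ at the given point, for all types. This is clear for $j=0$. In $\Pi_{j+1}$, the table prover follows the table $g=T_j(P(y,\cdot))$, and the line prover announces $\ell(\tau)=P(y,z+\tau u)$. Neither uses his own type. The old provers see both new types. By induction they can ensure that $O_1=P(y,r)=O_2$ and $O_3=P(y,z+tu)=\ell(t)$. The output is then $\ell(0)=P(y,z)$.

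**Soundness.** Let $\kappa_0=0$ and $\kappa_{j+1}=6\kappa_j+4$, so that $\kappa_j+1\le6^j$. We prove two statements about $\Pi_j$, at an arbitrary point.

$(\mathrm A_j)$ On the all-zero table, every prover strategy satisfies
$$\Pr[O\notin\{0,\bot\}]\le\kappa_j\Pr[O=\bot].$$

$(\mathrm B_j)$ On any table, any two prover strategies, run with the same types, satisfy
$$\Pr[O\ne O'\text{ and neither is }\bot]\le\kappa_j\big(\Pr[O=\bot]+\Pr[O'=\bot]\big).$$

First, $(\mathrm A_j)$ implies $(\mathrm B_j)$. Given the types and the point, the verifier's tests are homogeneous linear equations in the table entry and the labels, and its output is linear in them. The difference of two strategies is a strategy. Run on the zero table, it outputs $O-O'$ whenever neither $O$ nor $O'$ is $\bot$. Applying $(\mathrm A_j)$ to this difference gives $(\mathrm B_j)$.

Statement $(\mathrm A_0)$ is immediate. Assume $(\mathrm A_j)$ and $(\mathrm B_j)$, and run $\Pi_{j+1}$ on the zero table. Let $\rho=\Pr[O=\bot]$. Each of the three runs outputs $\bot$ with probability at most $\rho$.

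Apply $(\mathrm A_j)$ to run 1 for each value of the two new types, and average. This gives $\Pr[O_1\notin\{0,\bot\}]\le\kappa_j\rho$. Unless the verifier rejects, $O_2=O_1\neq\bot$. Counting $\bot$ as nonzero, we obtain
$$\Pr[O_2\ne0]\le(\kappa_j+1)\rho. \tag{1}$$

Next, couple this execution with a second one. Keep $t_2$ and the old provers' types. Give the table prover the type $(z+tu,\,u',\,t_1')$, where $u'$ and $t_1'$ are fresh and uniform. Since $t\ne0$ and $u$ is uniform, the second execution has the same distribution as the first.

The table prover does not see his own type, so the table $g$ is the same in both executions. Condition on the new provers' types in both. Then run 3 of the first execution and run 2 of the second are runs of $\Pi_j$ on the same table, at the same point, with the same types. Let $O_2'$ be the output of the latter. Applying $(\mathrm B_j)$ and averaging gives
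$$\Pr[O_3\ne O_2'\text{ and neither is }\bot]\le2\kappa_j\rho .$$
Since (1) also holds for $O_2'$, we get $\Pr[O_3\notin\{0,\bot\}]\le(3\kappa_j+1)\rho$. Unless the verifier rejects, $\ell(t)=O_3$. Hence
$$\Pr[\ell(t)\ne0]\le(3\kappa_j+2)\rho .$$

Finally, condition on all types except $t_2$. This fixes $\ell$ and leaves $t$ uniform in $\mathbb F^*$. If $\ell(0)\ne0$, then $\ell$ has at most $D\le|\mathbb F^*|/2$ roots. Therefore
$$\Pr[\ell(0)\ne0]\le2\Pr[\ell(t)\ne0]\le(6\kappa_j+4)\rho,$$
which proves $(\mathrm A_{j+1})$.

**The game.** Fix $H\subseteq\mathbb F$ with $|H|=w$, and let $Z=H^{2^k}$. The committer's label is a vector in $\mathbb F^w$. He sees the provers' types but not his own type $(z,b)$, so his strategy is a table that does not depend on $(z,b)$. The verifier runs $\Pi_k$ on this table at the point $z$ and accepts if the output is $b$.

For part 1, interpolate $\theta$ by a polynomial $P$ of degree less than $w$ in each variable, and let the committer follow $T_k(P)$.

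For part 2, let $\rho=\mathrm{rej}_f(z,0)+\mathrm{rej}_f(z,1)$. The provers' responses to $(z,0)$ and $(z,1)$ are two strategies on the same table at the same point. They output 0 and 1, respectively, with probability at least $1-\rho$. By $(\mathrm B_k)$ we have $1-\rho\le\kappa_k\rho$, so $\rho\ge6^{-k}$.

Encode field elements in binary. The recursion has $O(3^k)$ runs, each requiring $\mathrm{poly}(D)$ bit operations. The game therefore has size $(w2^k)^{O(1)}$. $\square$

### 4.2 From games to markets

**Lemma 4.4.** *Consider a game of size $s$ with $n-1$ players, and let $0<\nu\le1/(8s)$. There is a market with at most $6s$ items, lists of at most $4s$ bundles, and costs in $\{0,1\}$, in which buyers $1,\dots,n-1$ are unit-demand. To each product distribution $\mathcal P$ of types there corresponds a product distribution $\mathcal D$ of valuations. For $i<n$, a draw from $\mathcal D_i$ is a fixed randomized function of a draw from $\mathcal P_i$, and $\mathcal D_n$ is fixed. For a number $R$ that does not depend on $\mathcal P$:*

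1. *If some strategy is accepted with probability 1, then some deterministic truthful mechanism that never incurs a cost has profit at least $R-4s\nu^2$.*
2. *Every deterministic $\eta$-truthful mechanism $A$ determines a strategy $f$, not depending on $\mathcal P$, such that*
$$\mathrm{profit}_{\mathcal D}(A)\le R+n\eta-\frac{\nu}{24s}\Pr_{\mathcal P}[f\text{ is rejected}].$$

*Proof.* Let $\varphi$ be the game's formula. Player $i$ *owns* the variables that are bits of his type or label. Buyers $1,\dots,n-1$ are the players, and buyer $n$ is the *auditor*.

**Items and bundles.** Every listed bundle *asserts* one literal $y=b$.

- For each variable $y$ that player $i$ owns and each $b\in\{0,1\}$, there is an item $(y,b)$ that asserts $y=b$. These items form player $i$'s list.
- For each literal $y=b$, the auditor has a *plain* bundle, which consists of one private item.
- For each literal $y=b$ of an owned variable, the auditor also has a *blocking* bundle. It consists of another private item and all of the owner's items except $(y,b)$.

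The cost of an allocation is the number of items sold twice. This is 0 or 1.

**Valuations.** Let $\mu=1/(6s)$. Set $(h_i,\omega_i)=(1,\nu)$ for each player, and $(h_n,\omega_n)=(\nu,\mu)$ for the auditor. A player *guards* his label bits, and the auditor guards all variables. Values not listed below are zero.

For each variable $y$ that buyer $i$ guards, he has three *guard valuations*, as in Example 4.1.

- For each $b\in\{0,1\}$, with probability $\omega_i$ he has value $h_i$ for each of his bundles that asserts $y=b$.
- With probability $2\omega_i$ he has value $h_i/2$ for each of his bundles that asserts either literal of $y$.

With the remaining probability, player $i$ has a *working valuation*, indexed by a type $x_i\sim\mathcal P_i$. It has value $1/2$ for the item $(y,x_y)$ of each of his type bits $y$, and value $1/2$ for both items of each of his label bits. This valuation determines $x_i$. All players are working with probability at least $1-4s\nu\ge1/2$.

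The auditor has the following *working valuations*, each with probability $\mu$.

- For each clause, he has value $\nu/2$ for the plain bundle of each literal in that clause.
- For each owned variable $y$, he has value $\nu/2$ for the two blocking bundles of $y$. We say that he *audits* $y$.

The auditor's probabilities so far sum to at most $6s\mu=1$. With the remaining probability, all his values are zero.

Let $g_i$ be the number of variables that buyer $i$ guards, and define
$$R=\sum_{i=1}^n\Big(\frac{h_i}2\Pr[i\text{ is working}]+\frac52\,\omega_ih_i\,g_i\Big).$$

**Part 1.** Let $f$ be a strategy that is accepted with probability 1.

If all other players bid working valuations, let $a=f_i(x_{-i})$, and otherwise let $a$ be the all-zero label. Offer player $i$ the item $(y,1-a_y)$ of each label bit $y$ at price 1. Offer all his other items at price $1/2$.

Suppose all players bid working valuations and $(x,f(x))$ extends to a satisfying assignment. Fix one such assignment $\alpha$. Offer the auditor the bundles of true literals at price $\nu/2$ and the plain bundles of false literals at price $\nu$. In all other cases, offer him nothing.

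Each menu depends only on the other buyers' bids. Break ties in favor of buying, and give the auditor a plain bundle whenever he demands one. If he takes the blocking bundle of $y=\alpha_y$, give the owner the item $(y,\alpha_y)$, which is in the owner's demand set. The mechanism is truthful, and no item is sold twice on any bid profile.

A working buyer who is offered one of these menus pays $h_i/2$. For a clause valuation, this is because $\alpha$ satisfies the clause. The three guard valuations of a variable pay $h_i/2$, $h_i$, and $h_i/2$, contributing $\frac52\omega_ih_i$ in expectation. So the profit is $R$, except that the auditor's payment is lost when some player is not working. That payment is at most $\nu$, so the loss is at most $4s\nu^2$.

**Part 2.** Fix a buyer $i$ and the other bids $v_{-i}$. Call a literal *cheap* if some bid of buyer $i$ obtains a bundle asserting it for a payment of at most $h_i/2$. Call $i$ *clean* at $v_{-i}$ if each variable he guards has exactly one cheap literal.

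Consider the three guard valuations of one variable. The valuation with value $h_i$ for a literal pays at most $h_i$. If that literal is cheap, it pays at most $h_i/2+\eta$, by $\eta$-truthfulness. The third valuation pays at most $h_i/2$, and pays nothing if neither literal is cheap. Apart from the $\eta$ terms, their contribution is at most $\frac52\omega_ih_i$ if exactly one literal is cheap, and at most $2\omega_ih_i$ otherwise. The $\eta$ terms add at most $\eta$ to each buyer's expected payment.

Say that a buyer is *served* if he receives a bundle of positive value. A working buyer pays at most $h_i/2$, and pays nothing unless he is served. It follows that
$$\mathrm{profit}_{\mathcal D}(A)\le R+n\eta-\mathbb E[\Delta(v)],$$
where
$$\Delta(v)=c(Q(v))+\sum_i\frac{\omega_ih_i}2\,\mathbf 1[i\text{ is not clean}]+\sum_i\frac{h_i}2\,\mathbf 1[i\text{ is working and not served}].$$

We now define $f$. Bit $y$ of $f_i(x_{-i})$ is 1 exactly when $y=1$ is cheap for player $i$, given that the other players bid the working valuations $x_{-i}$ and the auditor audits $y$. This does not depend on $x_i$, so $f$ is a strategy.

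Condition on all players working, with types $x$ such that $(x,f(x))$ is rejected. We claim that the conditional expectation of $\Delta$ is at least $\mu\nu/2$.

The auditor's cleanliness depends only on $x$. If he is not clean, then $\Delta\ge\mu\nu/2$ for each of his valuations, and the claim holds. Suppose he is clean, and let $\alpha$ be the assignment formed by his cheap literals. Each of his working valuations has probability $\mu$, so it suffices to find one with $\Delta\ge\nu/2$.

Assume there is none. Then at each of his working valuations, all buyers are served, all players are clean, and no item is sold twice. A served working buyer pays at most $h_i/2$, so his bundle asserts a cheap literal. The clause valuations now show that $\alpha$ satisfies $\varphi$.

When the auditor audits $y$, he receives the blocking bundle of $y=\alpha_y$. The owner of $y$ is served and no item is sold twice, so the owner receives $(y,\alpha_y)$. If $y$ is a type bit, this item has positive value only when $\alpha_y=x_y$. If $y$ is a label bit, then $y=\alpha_y$ is the owner's unique cheap literal for $y$, so $\alpha_y$ agrees with $f(x)$.

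Thus $\alpha$ is a satisfying assignment that extends $(x,f(x))$. This contradicts rejection and proves the claim.

All players are working with probability at least $1/2$, and $\Delta\ge0$ everywhere. Hence $\mathbb E[\Delta]\ge(\mu\nu/4)\Pr[f\text{ is rejected}]$, and $\mu\nu/4=\nu/(24s)$. $\square$

Since the auditor receives only one listed bundle, we may rename each of his bundles as a single product. Theorem 4.2 therefore also holds with *all* buyers unit-demand, for a 0/1 cost function that is not separable across products.

The commitment game also rules out a subsampling theorem for forehead games whose sample size is polynomial in the number of players, the label length, and the inverse accuracy.

**Corollary 4.5.** *For each $k\ge1$ there is a forehead game with $2k+1$ players, size $2^{O(k)}$, and value at most $1-6^{-k}/2$, with the following property. If each type distribution is replaced by the empirical distribution of $N\le2^{2^{k-1}}/10$ draws, the value becomes 1 with probability at least $0.99$.*

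*Proof.* Take $w=2$ in Lemma 4.3, and let the committer's type be uniform on $Z\times\{0,1\}$. Part 2 of the lemma bounds the value. With probability at least $1-N^2/(2|Z|)\ge0.99$, no point $z$ is drawn twice. The committer's sampled types then agree with some $\theta$, and the strategy from part 1 is always accepted. $\square$

## 5 Learning guarantees

We now show that the doubly exponential bound is nearly the whole story for deterministic mechanisms, and that it disappears under truthfulness in expectation. Both theorems apply to every market of Section 3, with $n,K\ge2$ and $0<\epsilon\le1/2$.

**Theorem 5.1.** *There is a learner with error $\epsilon$ that returns a deterministic truthful mechanism and uses $(K/\epsilon)^{2^{O(n\log n)}}$ samples.*

*Proof.* Apply Lemma 5.3 below with $\beta=\epsilon/(10n)$, which loses at most $\epsilon/2$. The resulting game has payoffs in $[-n,n]$. Rescale them to $[0,1]$, and apply Lemma 5.4 with fresh samples and $\gamma=\epsilon/(4n^3n!)$. After undoing the rescaling, this loses at most another $\epsilon/2$. Since $\log\lceil d/\gamma^2\rceil=O(\log(K/\epsilon)+n\log n)$, the sample size is as claimed. $\square$

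**Theorem 5.2.** *There is a learner with error $\epsilon$ that returns a mechanism that is truthful in expectation and uses $O\big(n^2K\epsilon^{-2}\log(nK/\epsilon)\big)$ samples.*

The proof of Theorem 5.2 is in Appendix A.

### 5.1 From markets to games

Given finite sets $\Sigma_i$ of menus, the *menu game* has the menus as labels and the payoff
$$F(v,a)=\max\Big\{\sum_i a_i(q_i)-c(Q)\;:\;q_i\in\mathrm{dem}(v_i,a_i)\text{ for all }i\Big\}.$$
We identify valuations of buyer $i$ that have the same demand set at every menu in $\Sigma_i$, so the type spaces are finite. Every strategy $f$ defines a deterministic truthful mechanism whose profit on $v$ is $F(v,f(v))$. Changing one label changes $F$ by at most 2.

**Lemma 5.3.** *Let $0<\beta\le1/2$. From $N_0=O((K/\beta)\log(K/\beta))$ samples, one can choose sets $\Sigma_i$ with $\ln|\Sigma_i|\le d=O(K\log(K/\beta))$ such that the menu game satisfies $\mathbb E[\mathrm{val}]\ge\mathrm{OPT}(\mathcal D)-5n\beta$.*

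*Proof.* Call two menus for buyer $i$ *equivalent* if their prices agree after rounding down to multiples of $\beta$, and they give the same demand set to each of his sampled valuations. Let $\Sigma_i$ contain one representative of each equivalence class. A demand set is determined by the signs of at most $K^2$ affine functions of the prices. By (F1),
$$|\Sigma_i|\le(2/\beta+1)^K(2N_0K^2+1)^K .$$

Also by (F1), the sets $\{v_i:\mathrm{dem}(v_i,p)\ne\mathrm{dem}(v_i,p')\}$ have growth function $\Pi(M)\le(4MK^2+1)^{2K}$. By (F2), with probability at least $1-\beta$, each such set arising from equivalent menus has probability at most $\beta$.

Take any deterministic truthful mechanism and replace each menu by its representative. Buyer $i$'s menu is independent of $v_i$, so his demand set changes with overall probability at most $2\beta$. If it does not change, keep his bundle, which loses at most $\beta$. If it changes, give him any demanded bundle, which loses at most 2. The expected loss is at most $5n\beta$ in total.

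The new menus may still distinguish valuations that the game identifies. To remove this dependence, draw one valuation independently from the conditional distribution on each type of each buyer, and compute menus from these valuations. The expected payoff is unchanged, so some draw gives a strategy that is at least as good. $\square$

### 5.2 Learning a strategy

**Lemma 5.4.** *Consider forehead games with $k$ players, known payoffs in $[0,1]$, and $\ln|\Sigma_i|\le d$, where $d\ge1$. Let $0<\gamma<1$ and $B=\lceil d/\gamma^2\rceil$. There is a learner that uses at most $2\,k!\,B^{k!}$ draws from each type distribution and returns a strategy with expected payoff at least $\mathrm{val}-k^2k!\,\gamma$.*

*Proof.* Fix a player $i$ and a map $h:X_{-i}\to\Sigma_i$. Let $\Phi_h(x_i)$ be the value of the $(k-1)$-player game obtained by fixing player $i$'s type to $x_i$ and his strategy to $h$. The other players all see $x_i$, so
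$$\mathrm{val}=\max_h\mathbb E_{x_i}[\Phi_h(x_i)].$$
Write $\hat{\mathbb E}$ for the average over $N$ draws of $x_i$. Let $\rho_k(N)$ be the supremum, over all such games and all $i$, of
$$\mathbb E\Big[\max_h\big(\hat{\mathbb E}\,\Phi_h-\mathbb E\,\Phi_h\big)\Big].$$

**Subsampling.** Let $\widehat{\mathrm{val}}$ be the value after every type distribution is replaced by the empirical distribution of $N$ draws. Then
$$\mathrm{val}\le\mathbb E\big[\widehat{\mathrm{val}}\big]\le\mathrm{val}+k\rho_k(N). \tag{2}$$
The first inequality holds because the empirical payoff of a fixed strategy is unbiased. For the second, replace the distributions one at a time. Each replacement raises the expected value by at most $\rho_k(N)$.

**Bounding $\rho_k$.** Let $T$ consist of $M$ independent draws for each player other than $i$. Let $\Phi_h^T$ be defined like $\Phi_h$, but using the empirical distributions of $T$. By (2) for $k-1$ players,
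$$\Phi_h\le\mathbb E_T[\Phi_h^T]\le\Phi_h+(k-1)\rho_{k-1}(M).$$
For fixed $T$, the function $\Phi_h^T$ depends on at most $M^{k-1}$ values of $h$. There are thus at most $\exp(dM^{k-1})$ such functions. Moving $\mathbb E_T$ outside the maximum and applying (F3) gives
$$\rho_k(N)\le(k-1)\rho_{k-1}(M)+\sqrt{dM^{k-1}/(2N)}.$$
For $k=1$ the first term is absent. Let $M_1=B$ and $M_k=B\,M_{k-1}^{k-1}$. By induction, $M_k\le B^{k!}$ and $\rho_k(M_k)\le k!\,\gamma$.

**The learner.** We recurse on $k$, and there is nothing to learn when $k=0$. Let $\mathcal P_1,\dots,\mathcal P_k$ be the type distributions. Draw $M_k$ types from each, forming empirical distributions $\hat{\mathcal P}_1,\dots,\hat{\mathcal P}_k$. Start from a strategy that is optimal for their product. For $i=1,\dots,k$, perform the following step.

> Keep player $i$'s current map $h$. For every $x_i\in X_i$, run the $(k-1)$-player learner on the game that fixes $x_i$ and $h$, with distributions $\mathcal P_1,\dots,\mathcal P_{i-1},\hat{\mathcal P}_{i+1},\dots,\hat{\mathcal P}_k$. Use one fresh batch of draws for all $x_i$. When player $i$ has type $x_i$, the other players now follow the strategy returned for $x_i$.

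Let $V_i$ be the payoff after step $i$ under $\mathcal P_1\times\dots\times\mathcal P_i\times\hat{\mathcal P}_{i+1}\times\dots\times\hat{\mathcal P}_k$. Let $e_k$ be the worst-case error of the $k$-player learner, with $e_0=0$.

In step $i$, define $\Phi_h$ using the distributions listed in that step. Then $V_{i-1}\le\hat{\mathbb E}\,\Phi_h$. Conditional on the past, the expectation of $V_i$ is at least $\mathbb E\,\Phi_h-e_{k-1}$. The map $h$ depends on $\hat{\mathcal P}_i$, but the family of all functions $\Phi_h$ does not. Therefore
$$\mathbb E[V_i]\ge\mathbb E[V_{i-1}]-\rho_k(M_k)-e_{k-1}.$$

By (2), $\mathbb E[V_0]\ge\mathrm{val}$, and $V_k$ is the true payoff of the output. So $e_k\le k(k!\,\gamma+e_{k-1})$, which gives $e_k\le k^2k!\,\gamma$. The number of draws satisfies $N_k\le M_k+kN_{k-1}$, which gives $N_k\le2\,k!\,M_k$. $\square$

## 6 Conclusion

With independent buyers and bounded marginal costs, a seller can learn a nearly optimal deterministic truthful mechanism without choosing a parametric class. For a fixed number of buyers this takes polynomially many samples, but the degree of the polynomial must grow exponentially with that number. A seller who accepts truthfulness in expectation reaches the same profit with a number of samples polynomial in all parameters.

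Three questions remain open. First, our bounds place the degree between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We suspect that the lower bound is the truth. Second, the lower bound uses accuracy $1/K$, and we do not know whether it persists at an accuracy independent of $K$. Third, our market needs either one buyer who wants bundles or a cost function that is not separable. We do not know whether the bound holds when all buyers are unit-demand and costs are separable across items.

## A Proof of Theorem 5.2

Apply Lemma 5.3 with $\beta=\epsilon/(10n)$. It remains to come within $\epsilon/2$ of the value of the menu game.

For distributions $\pi_i$ on $\Sigma_i$, let $\bar F(v,\pi_1,\dots,\pi_n)$ be the maximum of $\mathbb E[F(v,a)]$ over all couplings of the $\pi_i$. This function is concave in $(\pi_1,\dots,\pi_n)$, because couplings can be mixed. It is 1-Lipschitz in each $\pi_i$ for the $\ell_1$ norm. Indeed, a maximal coupling of $\pi_i$ and $\pi_i'$ changes the label with probability $\|\pi_i-\pi_i'\|_1/2$, and changing a label changes $F$ by at most 2.

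**A regularized program.** Let $S$ consist of one list of $N$ fresh draws for each buyer. Each index vector $\mathbf j\in[N]^n$ selects a profile $v^{\mathbf j}$. Introduce a distribution $\pi_i(\mathbf j_{-i})$ on $\Sigma_i$ for every $i$ and $\mathbf j_{-i}$. For a parameter $\lambda>0$, maximize
$$\operatorname*{avg}_{\mathbf j}\ \bar F\big(v^{\mathbf j},(\pi_i(\mathbf j_{-i}))_i\big)+\lambda\sum_i\operatorname*{avg}_{\mathbf j_{-i}}\ \mathrm{Ent}\big(\pi_i(\mathbf j_{-i})\big),$$
where $\mathrm{Ent}$ is Shannon entropy. The objective is strictly concave, so it has a unique maximizer $\pi^S$. Permuting a list permutes the maximizer accordingly. The entropy term lies in $[0,\lambda nd]$. Comparing with an optimal strategy shows that the expectation of the first term at $\pi^S$ is at least $\mathrm{val}-\lambda nd$.

**Stability.** Suppose $S$ and $S'$ differ in one entry of list $i$. Let $\|\pi_i\|=\operatorname{avg}_{\mathbf j_{-i}}\|\pi_i(\mathbf j_{-i})\|_1$. Every variable of another buyer belongs to a single value of the index $j_i$. Maximizing over those variables therefore leaves an objective of the form
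$$J_S(\pi_i)=\frac1N\sum_{j=1}^N\psi(v_i^j,\pi_i)+\lambda\operatorname*{avg}_{\mathbf j_{-i}}\mathrm{Ent}\big(\pi_i(\mathbf j_{-i})\big).$$
Here $\psi(v_i,\cdot)$ is concave and 1-Lipschitz for $\|\cdot\|$, and $\psi$ is the same for $S$ and $S'$. By the inequalities of Pinsker and Jensen, $J_S$ is $\lambda$-strongly concave for this norm.

Let $\delta=\|\pi_i^S-\pi_i^{S'}\|$. The functions $J_S$ and $J_{S'}$ differ in only one summand, so
$$\lambda\delta^2\le J_S(\pi_i^S)-J_S(\pi_i^{S'})+J_{S'}(\pi_i^{S'})-J_{S'}(\pi_i^S)\le\frac{2\delta}N .$$
Hence $\delta\le2/(\lambda N)$.

**The mechanism.** Given bids $v$, let $S[v]$ be $S$ with the first entry of each list replaced by that buyer's bid. Define $S[v_{-i}]$ in the same way, but leave list $i$ unchanged. Give buyer $i$ the menu distribution $\pi_i^{S[v_{-i}]}(1,\dots,1)$. Draw the menus from a coupling that attains $\bar F$, and choose demanded bundles that attain $F$.

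The distribution of buyer $i$'s menu does not depend on his bid. A truthful bid obtains a favorite bundle from the menu drawn, while any other bid obtains some bundle from it. The mechanism is therefore truthful in expectation, and a truthful buyer never pays more than his value.

**Profit.** The lists in $S[v]$ consist of independent draws. By symmetry, the distributions $\pi_i^{S[v]}(1,\dots,1)$ would earn expected profit at least $\mathrm{val}-\lambda nd$ on $v$.

The lists $S[v]$ and $S[v_{-i}]$ differ in one entry of list $i$, and their joint distribution is invariant under permuting the other lists. By stability,
$$\mathbb E\,\big\|\pi_i^{S[v]}(1,\dots,1)-\pi_i^{S[v_{-i}]}(1,\dots,1)\big\|_1\le\frac2{\lambda N}.$$
By the Lipschitz property of $\bar F$, the mechanism's expected profit is at least $\mathrm{val}-\lambda nd-2n/(\lambda N)$. Taking $\lambda=\sqrt{2/(dN)}$ and $N\ge32n^2d/\epsilon^2$ makes the loss at most $\epsilon/2$. Since $d=O(K\log(nK/\epsilon))$, the theorem follows. $\square$
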